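# The price of confidence in finite-sum optimization: a cube-root law, attained by a variant of SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of variance reduced methods is usually stated in expectation, whereas a user observes a single run. We determine how many oracle calls are needed to minimize an average of $n$ smooth convex functions to relative accuracy $\epsilon$ with probability $1-\delta$, when the average is strongly convex. Our upper and lower bounds match up to universal constants for all $n\ge2$, all $\epsilon,\delta\le 1/4$ and all condition numbers at least $2$. They concern arbitrary randomized algorithms that query values and gradients of the components, in unrestricted dimension. When the component condition number $\kappa$ is at least $n$, the answer is the smaller of the cost of accelerated gradient descent and

$$\sqrt{n\kappa}\,\log\tfrac1\epsilon+\Big(n^2\kappa\,\log^2\tfrac1\epsilon\,\log\tfrac1\delta\Big)^{1/3}.$$

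Thus confidence is free over a wide range and then costs a cube root of $\log(1/\delta)$, where Markov's inequality charges linearly. One variant of SVRG attains the bound for all $\delta$ simultaneously and never returns a wrong answer. It combines a pass sampled from a Pólya urn, a reshuffled pass and an acceptance test.

## 1 Introduction

We study the finite-sum problem

$$x^*=\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

with convex $L_{\max}$-smooth components and an $L$-smooth, $\mu$-strongly convex average. We write $\kappa:=L_{\max}/\mu$.

Randomness is what makes fast methods for (1) possible. Suppose that $L=L_{\max}$ and $\kappa\ge n$. Accelerated versions of SVRG [10], such as Katyusha [1], reach expected relative error $\epsilon$ with $O(\sqrt{n\kappa}\log(1/\epsilon))$ gradients. For small $\epsilon$, deterministic methods need order $n\sqrt\kappa\log(1/\epsilon)$ [20]. The factor $\sqrt n$ is therefore bought with some risk of failure, and we ask how much risk is necessary.

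Our starting point is a remark of Sebbouh, Gazagnadou, Jelassi, Bach and Gower [19]. They proved the same expected complexity for a method with a fixed loop (*Free-SVRG*) and a loopless one (*L-SVRG-D*), and noted that the coin toss of the latter adds variability. Their bounds in expectation cannot measure this effect. To do so one has to study the tail of the running time, and to judge a tail one has to know the best tail that any algorithm can have. We find that tail, and the method and parameters that achieve it.

## 2 Background and Contributions

Throughout, $A:=\log(1/\epsilon)$ and $D:=\log(1/\delta)$, with $D=\infty$ if $\delta=0$. The symbol $\asymp$ means equality up to universal constant factors.

**The total complexity at every confidence level.** Let $C(\epsilon,\delta)$ be the least number of oracle calls that guarantees relative accuracy $\epsilon$ with probability $1-\delta$. For $n\ge2$, $2\mu\le L\le L_{\max}$ and $\epsilon,\delta\le1/4$, Theorem 6.1 states that

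$$C(\epsilon,\delta)\asymp n\,\min\left\{\sqrt{\frac L\mu}\,A,\ \ 1+\frac{A}{\log\big(1+\sqrt{n/\kappa}\big)}+\frac{A}{\log\big(1+(nA/(\kappa D))^{1/3}\big)}\right\}. \tag{2}$$

If $\kappa\ge n$, this becomes

$$C(\epsilon,\delta)\asymp\min\Big\{n\sqrt{L/\mu}\,A,\ \ \sqrt{n\kappa}\,A+(n^2\kappa A^2D)^{1/3}\Big\}. \tag{3}$$

The randomized and deterministic complexities are the two ends of one curve, as Table 1 shows.

| $D\le\sqrt{\kappa/n}\,A$ | $\sqrt{\kappa/n}\,A\le D\le n\sqrt\kappa\,A$ | $D\ge n\sqrt\kappa\,A$ |
|:-:|:-:|:-:|
| $\sqrt{n\kappa}\,A$ | $(n^2\kappa A^2D)^{1/3}$ | $n\sqrt\kappa\,A$ |

Table 1: The order of $C(\epsilon,\delta)$ when $L=L_{\max}$ and $\kappa\ge n$.

The usual route to a high-probability bound is Markov's inequality, as in [11, Theorem 5]. For an accelerated method and $\kappa\ge n$ it gives $O(\sqrt{n\kappa}(A+D))$. Take $L=L_{\max}$, $\kappa=n^2$, $D=\sqrt n$ and fixed $\epsilon$. Both that bound and accelerated gradient descent cost order $n^2$, while (3) is of order $n^{3/2}$.

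Direct high-probability analyses exist for SAG and SAGA [21], for variance reduction with second-order information [6] and for recursive estimators [13]. A trade-off between rate and confidence for SGD under interpolation appears in [5]. We know of no earlier determination of the minimax dependence on $\delta$ for (1).

The closest results concern the ends of the curve. Woodworth and Srebro [20] bounded the deterministic and the expected complexity from below. Hannah et al. [8] found the logarithmic speed-up for $n\gg\kappa$ in expectation, with a lower bound for oblivious linear iterative methods. Our lower bound uses Nesterov's chain [18] and the random directions and insensitive links of [20]. That paper discusses placing a link in one component or in half of them. We place it in $k$ random components and let $\delta$ determine $k$.

**One method for all confidence levels.** *LV-SVRG* is a Las Vegas method: its output is always correct, and only its running time $\mathcal T$ is random. It does not take $\delta$ as input, yet it attains (2) for every $\delta$. In particular, for $\kappa\ge n$ there are universal constants $c,c'>0$ such that

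$$\mathbb P[\mathcal T>t]\le\exp\Big(-\frac{c\,t^3}{n^2\kappa A^2}\Big)\qquad\text{for all } t\ge c'\sqrt{n\kappa}\,A. \tag{4}$$

By contrast, for $\kappa\ge2n$ the total complexity of *L-SVRG-D* with its usual parameters grows linearly in $D$ (Proposition 6.2).

**An acceleration step that can be checked.** Our outer loop is an inexact accelerated proximal point method [7, 12, 15]. Such methods usually lose a logarithm on finite sums. RECAPP [2] avoids the loss by tolerating an error proportional to a Bregman divergence from the previous iterate. Like *Free-SVRG*, it separates the reference point from the first inner iterate. We borrow both ideas. However, RECAPP needs an unbiased estimate of the proximal point, which is a property of the distribution and cannot be checked on one run.

We replace unbiasedness by a computable inequality. It involves an affine minorant of $f$ made of one tangent per component, in the spirit of MISO [14]. The main technical step shows that $O(n)$ oracle calls satisfy this inequality with probability $1-O(e^{-k})$ when the proximal parameter is of order $kL_{\max}/n$, or suitably larger for well-conditioned problems.

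## 3 Assumptions and Sampling

**Assumption 3.1.** We have $n\ge2$ and $0<2\mu\le L\le L_{\max}$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L_{\max}$-smooth. The average $f$ is $L$-smooth and $\mu$-strongly convex.

An oracle call at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm knows $n,\mu,L,L_{\max},d$ and a starting point $x_0$. Its queries and output are arbitrary measurable functions of a random seed and the previous answers. We call $x$ an *$\epsilon$-solution* if

$$f(x)-f(x^*)\le\epsilon\,(f(x_0)-f(x^*)).$$

**Definition 3.1** (Total complexity). $C(\epsilon,\delta)$ is the least $T$ such that, in every dimension, some algorithm with at most $T$ oracle calls returns an $\epsilon$-solution with probability at least $1-\delta$ on every instance satisfying Assumption 3.1.

A *pass* draws indices $i_0,\dots,i_{n-1}\in[n]$ with weights $\omega_0,\dots,\omega_{n-1}$. We write $\mathbb E_t$ for expectation given $i_0,\dots,i_{t-1}$.

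**Definition 3.2** (Urn sampling). Let $N_i^t$ count the occurrences of $i$ among $i_0,\dots,i_{t-1}$. Draw $i_t=i$ with probability $(1+N_i^t)/(n+t)$, and set

$$\omega_t=\frac{n+t}{n\,(1+N_{i_t}^t)}.$$

**Definition 3.3** (Reshuffling). Let $(i_0,\dots,i_{n-1})$ be a uniform random permutation, and set $\omega_t=1$.

In the language of [19], put $v_t=n\omega_te_{i_t}$. Under urn sampling, $v_t$ is conditionally a sampling vector: $\mathbb E_t[v_t]=\mathbf 1$. Under reshuffling, $\frac1n\sum_tv_t=\mathbf 1$ on every run. We use the first property to find a good point and the second to certify it. Unlike independent uniform sampling, both rules limit the influence of a single component on every run.

**Lemma 3.1** (Noise of a pass). Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ satisfy $\sum_i\xi_i=0$ and $\sum_i\|\xi_i\|^2\le V$. Let $u_t$ be determined by $i_0,\dots,i_{t-1}$, with $\|u_t\|\le1$. Under either sampling, every run satisfies

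$$\sum_{t<n}\omega_t^2\|\xi_{i_t}\|^2\le7V. \tag{5}$$

Moreover, for each integer $k\ge1$, with probability at least $1-2e^{-k}$,

$$\max_{m\le n}\sum_{t<m}\omega_t\langle\xi_{i_t},u_t\rangle\le28\sqrt{kV}. \tag{6}$$

All proofs are in Appendices B and C. Assumption 3.1 is in force from now on.

## 4 *Checked-SVRG*: testing each epoch

The inner loop is SVRG applied to $f+\frac\lambda2\|\cdot-y\|^2$.

> **Algorithm 1** *Pass*$(y,w,\alpha,\lambda)$
>
> **Initialization** $x^0=y$
>
> **for** $t=0,\dots,n-1$, draw $(i_t,\omega_t)$ and set
> $$x^{t+1}=x^t-\alpha\omega_t\big(\nabla f_{i_t}(x^t)-\nabla f_{i_t}(w)+\nabla f(w)+\lambda(x^t-y)\big)$$
> With urn sampling, **return** $\bar x=\frac1n\sum_{t<n}x^t$
>
> With reshuffling, **return** the affine function $\ell(u)=\frac1n\sum_{t<n}\big(f_{i_t}(x^t)+\langle\nabla f_{i_t}(x^t),u-x^t\rangle\big)$

Reshuffling uses each component exactly once, so $\ell\le f$ on every run. To set the parameters of the outer loop, define

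$$r(k):=\sqrt{\frac{\mu}{\min\{L,\ kL_{\max}/n\}}}\quad\text{for }k\in[1,\infty],\qquad c_0:=2\cdot10^7. \tag{7}$$

> **Algorithm 2** *Checked-SVRG*
>
> **Parameters** a level $k\in\{1,2,\dots\}\cup\{\infty\}$, and
> $$r=r(c_0k),\quad\theta=\frac r{1+r},\quad\gamma=\frac r{3+r},\quad\lambda=\frac{(1+r)\mu}{r^2},\quad\alpha=\frac{200}{\lambda n}$$
> **Initialization** $w_0=z_0=x_0$
>
> **for** $s=0,1,2,\dots$
>
> 1. Set $\tilde z=(1-\gamma)z_s+\gamma w_s$ and $y=(1-\theta)w_s+\theta\tilde z$.
> 2. If $c_0kL_{\max}/n<L$, run *Pass*$(y,w_s,\alpha,\lambda)$ once with each sampling to get $\bar x$ and $\ell$. Otherwise let $\bar x=y-\nabla f(y)/L$, and let $\ell$ be the tangent of $f$ at $y$.
> 3. With $g=\nabla\ell$, *accept* the epoch if
> $$f(\bar x)\le(1-\theta)f(w_s)+\theta\,\ell(\tilde z)-\frac{\|g\|^2}{4\lambda}. \tag{8}$$
> 4. If it is accepted, set $w_{s+1}=\bar x$ and $z_{s+1}=\tilde z-g/(2\lambda\theta)$. Otherwise set $w_{s+1}=w_s$ and $z_{s+1}=z_s$.

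An epoch makes at most $6n$ oracle calls: $n$ at $w_s$, $2n$ in each pass and $n$ at $\bar x$. It stores $O(d+n)$ numbers.

### 4.1 Convergence analysis

Because of the test, the Lyapunov analysis is deterministic.

**Theorem 4.1.** In Algorithm 2, let

$$\phi_s:=f(w_s)-f(x^*)+\lambda\theta^2\|z_s-x^*\|^2,$$

and let $a_s$ be the number of accepted epochs among the first $s$. On every run,

$$\phi_s\le(1+r/3)^{-a_s}\phi_0\qquad\text{and}\qquad\phi_0\le3\,(f(x_0)-f(x^*)).$$

Randomness enters only through the frequency of acceptance, which the next two lemmas control.

**Lemma 4.1** (Accuracy of the passes). Fix $y,w$, an integer $k\ge1$, and $\alpha,\lambda>0$ with $\alpha k(L_{\max}+\lambda)\le1/4$ and $\alpha\lambda n\ge4$. Let $y^*$ minimize $F:=f+\frac\lambda2\|\cdot-y\|^2$, and put

$$g^*:=\lambda(y-y^*),\quad V:=\sum_{i=1}^n\|\nabla f_i(y^*)-\nabla f_i(w)\|^2,\quad\mathcal E:=\frac{2\|y-y^*\|^2}{\alpha n}+\frac{3200\,\alpha kV}{n}.$$

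1. With probability at least $1-3e^{-k}$, the urn pass satisfies $F(\bar x)-F(y^*)\le3\mathcal E$.
2. With probability at least $1-2e^{-k}$, the reshuffled pass satisfies $f(y^*)-\ell(y^*)\le\mathcal E$ and $\|\nabla\ell-g^*\|^2\le4\lambda\mathcal E$.

**Lemma 4.2** (Acceptance). Conditionally on the past, an epoch of Algorithm 2 is rejected with probability at most $5e^{-k}$. If $c_0kL_{\max}/n\ge L$, it is never rejected.

### 4.2 Total complexity at a fixed level

**Corollary 4.1.** Let

$$N(k):=\left\lceil\frac{\log(3/\epsilon)}{\log(1+r(c_0k)/3)}\right\rceil.$$

Once $N(k)$ epochs have been accepted, $w_s$ is an $\epsilon$-solution. If $k\ge6$ and $S\ge N(k)$ is an integer, this happens within $2S$ epochs with probability at least $1-e^{-kS/2}$.

The cube root is already visible. For $\kappa\ge n$, level $k$ takes at most $S\asymp\sqrt{k\kappa/n}\,A$ epochs and provides a confidence exponent $D\asymp kS$. Eliminating $k$ gives $S^3\asymp\kappa A^2D/n$.

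## 5 *LV-SVRG*: freeing up the confidence level

The best level depends on $\delta$. We remove this dependence by doubling a budget and always using the highest level that the budget allows. The function $N$ is nondecreasing and eventually constant, so that level is well defined whenever some level is allowed.

> **Algorithm 3** *LV-SVRG*
>
> **Parameter** the accuracy $\epsilon$
>
> **for** $S=1,2,4,8,\dots$
>
> 1. Let $k$ be the largest element of $\{6,7,\dots\}\cup\{\infty\}$ with $N(k)\le S$. If there is none, skip this stage.
> 2. Run Algorithm 2 from $x_0$ at level $k$ for at most $2S$ epochs.
> 3. As soon as $N(k)$ of these epochs have been accepted, **return** $w_s$.

Both of our bounds are expressed through the number of passes

$$P(\epsilon,\delta):=\min\Big\{P\in\{1,2,\dots\}:\ \big(1+r(1+D/P)\big)^P\ge1/\epsilon\Big\}. \tag{9}$$

**Theorem 5.1.** Let $0<\epsilon\le1/4$. Algorithm 3 always terminates and returns an $\epsilon$-solution. Its number $\mathcal T$ of oracle calls satisfies

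$$\mathbb P\big[\mathcal T>4\cdot10^6\,n\,P(\epsilon,\delta)\big]\le\delta\qquad\text{for every }\delta\in[0,1).$$

## 6 Optimality: lower bounds at every confidence level

### 6.1 All randomized algorithms

Our hard instance is a chain whose links must be found in order, each hidden in $k$ components. A larger $k$ stiffens the chain, so more links matter. It also makes each link easier to find, but an algorithm still misses it for order $n$ queries with probability at least $2^{-k}$.

**Proposition 6.1.** Let $h=\lfloor n/2\rfloor$. Let $m\ge1$ and $1\le k\le\lceil h/2\rceil$ be integers such that

$$\epsilon\le\tfrac12\,(1+r(k))^{-20(m-1)}.$$

Suppose that $\delta<2^{-km}$, or that $k=1$ and $\delta<1/2$. Then $C(\epsilon,\delta)\ge nm/16$.

Choosing $k$ and $m$ gives our main result.

**Theorem 6.1.** Under Assumption 3.1, for all $0<\epsilon\le1/4$ and $0\le\delta\le1/4$,

$$\frac{n\,P(\epsilon,\delta)}{1920}\ \le\ C(\epsilon,\delta)\ \le\ 4\cdot10^6\,n\,P(\epsilon,\delta).$$

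Consequently (2) holds, and (3) holds when $\kappa\ge n$.

### 6.2 The loopless methods

*L-SVRG* [9] and *L-SVRG-D* [19] take SVRG steps and refresh the reference point with probability $p$ at each iteration. With uniform mini-batches of size $b$, the total complexity of $K$ iterations is counted in [19] as $K(2b+pn)$.

**Proposition 6.2.** Let $\kappa\ge2n$ and $\epsilon<1/9$. There is a quadratic instance in $\mathbb R^2$ with the following property, for any step sizes, any $b\le n/2$ and any $p\le1/2$. If the $K$-th iterate of either method is an $\epsilon$-solution with probability at least $1-\delta$, then $K(2b+pn)\ge nD/2$.

For $\kappa=2n$ and fixed $\epsilon<1/9$, these methods are optimal in expectation. Yet they pay at least $nD/2$ for a confidence that is available at cost $O(nD^{1/3})$.

## 7 Limitations

Our constants are large and have not been optimized. The theorems determine the order of the complexity, and we do not claim that the stated parameters are competitive in practice. The algorithms use function values and need $\mu$, $L$ and $L_{\max}$. The dimension of the hard instances in Proposition 6.1 depends on all the parameters, including $\delta$, so a smaller complexity may be possible in fixed dimension.

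## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[2] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. arXiv:2206.08627, 2022.

[3] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[4] V. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

[5] L. Galli, D. A. Parletta and A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

[6] S. Garg, A. S. Berahas and M. Dereziński. Second-order information promotes mini-batch robustness in variance-reduced gradients. arXiv:2404.14758, 2024.

[7] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.

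[8] R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.

[9] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NIPS, 2015. See also D. Kovalev, S. Horváth and P. Richtárik, arXiv:1901.08689.

[10] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[11] J. Konečný and P. Richtárik. Semi-stochastic gradient descent methods. arXiv:1312.1666, 2013.

[12] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. NIPS, 2015.

[13] Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur and A. Hashemi. Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388, 2026.

[14] J. Mairal. Optimization with first-order surrogate functions. ICML, 2013.

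[15] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

[16] S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

[17] H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] O. Sebbouh, N. Gazagnadou, S. Jelassi, F. Bach and R. M. Gower. Towards closing the gap between the theory and practice of SVRG. NeurIPS, 2019. arXiv:1908.02725.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016. arXiv:1605.08003.

[21] F. Zhu, R. W. Heath Jr. and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

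## A General properties

Write $\mathcal B_\varphi(x,y):=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. The following facts are standard [17, 18].

**Lemma A.1.** A convex function $\varphi:\mathbb R^d\to\mathbb R$ is $K$-smooth if and only if $\varphi-\frac K2\|\cdot\|^2$ is concave. In that case $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2$ is at most $2K\,\mathcal B_\varphi(x,y)$, and also at most $K\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle$.

The function $r$ in (7) is nonincreasing, and constant on $[n,\infty]$. For $c\ge1$ and $a\ge0$ we have

$$r(k)\le\sqrt c\;r(ck)\qquad\text{and}\qquad1+ca\le(1+a)^c. \tag{10}$$

The next argument is standard for self-normalized sums [3, 4].

**Lemma A.2.** Let $X_t$ be determined by $i_0,\dots,i_t$. Suppose that $\mathbb E_tX_t\le b$ with $b\ge0$, that $|X_t|\le1/(2\beta)$, and that $\sum_{t<n}X_t^2\le W$ on every run. Then, with probability at least $1-e^{-k}$,

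$$\max_{m\le n}\sum_{t<m}X_t\le nb+\beta W+k/\beta.$$

*Proof.* We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Hence $\exp\sum_{t<m}(\beta X_t-\beta^2X_t^2-\beta b)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it exceeds $e^k$ with probability at most $e^{-k}$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Lemma 3.1

We may assume $V>0$. Under reshuffling, (5) is immediate. Under urn sampling, the $j$-th draw of a given index has weight at most $2/j$, and $\sum_j4/j^2<7$. This proves (5).

For (6) we separate the largest vectors from the others, as one does for Rademacher sums [16]. Let

$$H:=\{i:\|\xi_i\|^2>V/k\},\qquad\zeta_i:=\xi_i\,\mathbb 1(i\notin H).$$

Then $|H|\le k$, and Cauchy–Schwarz gives

$$\Big\|\sum_i\zeta_i\Big\|\le\sum_{i\in H}\|\xi_i\|\le\sqrt{kV}. \tag{11}$$

**Urn sampling.** Let $X_t=\omega_t\langle\zeta_{i_t},u_t\rangle$. Then $\mathbb E_tX_t=\frac1n\langle\sum_i\zeta_i,u_t\rangle\le\sqrt{kV}/n$ and $|X_t|\le2\sqrt{V/k}$. Apply Lemma A.2 with $W=7V$ and $\beta=\frac14\sqrt{k/V}$. With probability at least $1-e^{-k}$, all partial sums of the $X_t$ are at most $7\sqrt{kV}$.

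Now suppose $H\neq\emptyset$, and let $Z_t=\sum_{i\in H}(1+N_i^t)$. At step $t$ this count increases by one with probability $Z_t/(n+t)$. With $[Z]:=Z(Z+1)\cdots(Z+k-1)$, we get

$$\mathbb E_t[Z_{t+1}]=[Z_t]\Big(1+\frac k{n+t}\Big)\le e^{k/n}[Z_t].$$

Thus $\mathbb E Z_n^k\le e^k(2k)^k$, and $Z_n\le2e^2k\le15k$ with probability at least $1-e^{-k}$. In that case at most $15k$ draws fall in $H$. By (5) and Cauchy–Schwarz, they contribute at most $\sqrt{105\,kV}$ to any partial sum. The total is below $28\sqrt{kV}$.

**Reshuffling.** The draws are now conditionally biased, and we compensate for the bias with a potential. Let $U_t$ be the set of the $n-t$ indices not drawn before step $t$. Put

$$\sigma_t=\sum_{i\in U_t}\zeta_i,\qquad V_t=\sum_{i\in U_t}\|\zeta_i\|^2,\qquad B_t=\sqrt{\|\sigma_t\|^2+2V_t}.$$

Since $i_t$ is uniform on $U_t$,

$$\mathbb E_tB_{t+1}^2=B_t^2-\frac{2\|\sigma_t\|^2+V_t}{n-t}\le\Big(1-\frac1{2(n-t)}\Big)B_t^2.$$

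Jensen's inequality then gives $\mathbb E_tB_{t+1}\le B_t-B_t/(4(n-t))$. Also, $B_t$ is the Euclidean norm of the vector $\big(\sigma_t,(\sqrt2\|\zeta_i\|\mathbb 1(i\in U_t))_i\big)$, so $|B_{t+1}-B_t|\le\sqrt3\|\zeta_{i_t}\|$. It follows that

$$X_t:=\langle\zeta_{i_t},u_t\rangle+4(B_{t+1}-B_t)$$

satisfies $\mathbb E_tX_t\le(\|\sigma_t\|-B_t)/(n-t)\le0$ and $|X_t|\le8\|\zeta_{i_t}\|$.

Apply Lemma A.2 with $b=0$, $W=64V$ and $\beta=\frac1{16}\sqrt{k/V}$. By (11), $B_0\le\sqrt{3kV}$. So, with probability at least $1-e^{-k}$, for all $m$,

$$\sum_{t<m}\langle\zeta_{i_t},u_t\rangle\le20\sqrt{kV}+4B_0\le27\sqrt{kV}.$$

Each index of $H$ is drawn once, so by (11) these indices add at most $\sqrt{kV}$. ∎

### B.2 Proof of Theorem 4.1

A rejected epoch leaves $\phi_s$ unchanged. Consider an accepted one, and let $\Delta=f(w_s)-f(x^*)$. Since $\ell\le f$, we have $\ell(\tilde z)\le f(x^*)+\langle g,\tilde z-x^*\rangle$. Hence (8) gives

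$$f(w_{s+1})-f(x^*)\le(1-\theta)\Delta+\theta\langle g,\tilde z-x^*\rangle-\frac{\|g\|^2}{4\lambda}.$$

The update of $z$ gives

$$\lambda\theta^2\|z_{s+1}-x^*\|^2=\lambda\theta^2\|\tilde z-x^*\|^2-\theta\langle g,\tilde z-x^*\rangle+\frac{\|g\|^2}{4\lambda}.$$

By convexity of the squared norm and strong convexity of $f$,

$$\|\tilde z-x^*\|^2\le(1-\gamma)\|z_s-x^*\|^2+2\gamma\Delta/\mu.$$

We combine these three relations and use $\lambda\theta^2/\mu=1-\theta=1/(1+r)$ to obtain

$$\phi_{s+1}\le\frac{1+2\gamma}{1+r}\,\Delta+(1-\gamma)\lambda\theta^2\|z_s-x^*\|^2=\frac3{3+r}\,\phi_s.$$

Finally, $\phi_0\le\big(1+\frac2{1+r}\big)(f(x_0)-f(x^*))$ by strong convexity. ∎

### B.3 Proof of Lemma 4.1

Let $K=L_{\max}+\lambda$ and $d_t=x^t-y^*$. Define

$$h_i(x)=\mathcal B_{f_i}(x,y^*)+\frac\lambda2\|x-y^*\|^2,\qquad\xi_i=\nabla f_i(y^*)-\nabla f_i(w)-\nabla f(y^*)+\nabla f(w).$$

Each $h_i$ is convex and $K$-smooth, with minimum $0$ at $y^*$. We have $\sum_i\xi_i=0$ and $\sum_i\|\xi_i\|^2\le V$. Since $\nabla f(y^*)=g^*$, we also have $\frac1n\sum_ih_i=F-F(y^*)$, and Algorithm 1 reads

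$$d_{t+1}=d_t-\alpha\omega_t\big(\nabla h_{i_t}(x^t)+\xi_{i_t}\big).$$

Let $R^2:=\alpha n\mathcal E=2\|d_0\|^2+3200\alpha^2kV$. If $R=0$, all iterates equal $y^*$ and both claims hold. Assume $R>0$.

**An energy bound for both samplings.** Let $e_t=\langle\nabla h_{i_t}(x^t),d_t\rangle$. By convexity, $e_t\ge h_{i_t}(x^t)\ge0$. By Lemma A.1, $\|\nabla h_{i_t}(x^t)\|^2\le Ke_t$. Since $\omega_t\le2$, we have $2\alpha\omega_tK\le1$. Expanding the square therefore gives

$$\|d_{t+1}\|^2+\alpha\omega_te_t\le\|d_t\|^2-2\alpha\omega_t\langle\xi_{i_t},d_t\rangle+2\alpha^2\omega_t^2\|\xi_{i_t}\|^2. \tag{12}$$

Apply Lemma 3.1 with $u_t=-(d_t/R)\,\mathbb 1(\|d_t\|\le R)$, and suppose that (6) holds. If $\|d_t\|\le R$ for all $t<m$, summing (12) yields

$$\begin{aligned}\|d_m\|^2+\alpha\sum_{t<m}\omega_te_t&\le\|d_0\|^2+56\,\alpha R\sqrt{kV}+14\,\alpha^2V\\&\le\|d_0\|^2+\tfrac12R^2+1582\,\alpha^2kV\ \le\ R^2.\end{aligned}$$

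By induction on $m$, with probability at least $1-2e^{-k}$,

$$\max_{t\le n}\|d_t\|\le R\qquad\text{and}\qquad\frac1n\sum_{t<n}\omega_te_t\le\mathcal E. \tag{13}$$

**Claim 1.** Let

$$Y_t=\frac{\omega_th_{i_t}(x^t)}{KR^2}\,\mathbb 1(\|d_t\|\le R)\in[0,1].$$

Under urn sampling,

$$\mathbb E_tY_t=\frac{F(x^t)-F(y^*)}{KR^2}\,\mathbb 1(\|d_t\|\le R).$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the expectation of $\exp\sum_t(\frac12\mathbb E_tY_t-Y_t)$ is at most $1$. So $\sum_t\mathbb E_tY_t\le2\sum_tY_t+2k$ with probability at least $1-e^{-k}$. If (13) holds as well, then

$$F(\bar x)-F(y^*)\le\frac1n\sum_{t<n}\big(F(x^t)-F(y^*)\big)\le2\mathcal E+\frac{2kKR^2}n=(2+2\alpha kK)\,\mathcal E\le3\mathcal E.$$

**Claim 2.** We have $e_t\ge\mathcal B_{f_{i_t}}(y^*,x^t)+\lambda\|d_t\|^2$. Under reshuffling, for every $u$,

$$f(u)-\ell(u)=\frac1n\sum_{t<n}\mathcal B_{f_{i_t}}(u,x^t). \tag{14}$$

With $\bar d=\frac1n\sum_{t<n}d_t$, (13) therefore implies $f(y^*)-\ell(y^*)\le\mathcal E$ and $\lambda\|\bar d\|^2\le\mathcal E$.

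When we sum the $n$ updates, the terms evaluated at $w$ cancel exactly. This leaves

$$\nabla\ell-g^*=\frac{d_0-d_n}{\alpha n}-\lambda\bar d.$$

The first term has squared norm at most $4R^2/(\alpha n)^2=4\mathcal E/(\alpha n)\le\lambda\mathcal E$. The second also has squared norm at most $\lambda\mathcal E$. Hence $\|\nabla\ell-g^*\|^2\le4\lambda\mathcal E$. ∎

### B.4 Proof of Lemma 4.2

Write $w=w_s$, $\eta=1-\theta$, $G=\|g\|^2/\lambda$ and $\Gamma=f(w)-\ell(w)\ge0$. Since $\ell$ is affine, (8) is equivalent to

$$f(\bar x)\le\ell(y)-G/4+\eta\Gamma. \tag{15}$$

If $c_0kL_{\max}/n\ge L$, then $\lambda\ge L$ and $f(\bar x)\le\ell(y)-\|g\|^2/(2L)$, so (15) holds.

Otherwise $\lambda=c_0kL_{\max}/(\eta n)$ and $k/n<1/c_0$. Thus

$$\alpha\lambda n=200,\qquad\alpha kL_{\max}=10^{-5}\eta,\qquad\alpha k\lambda\le10^{-5}.$$

Lemma 4.1 applies, and both of its conclusions hold with probability at least $1-5e^{-k}$. We show that they imply (15).

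The first conclusion gives

$$f(\bar x)\le F(\bar x)\le f(y^*)+\frac{\|g^*\|^2}{2\lambda}+3\mathcal E.$$

The second, with $2\langle g,g^*\rangle=\|g\|^2+\|g^*\|^2-\|g-g^*\|^2$, gives

$$\ell(y)=\ell(y^*)+\frac{\langle g,g^*\rangle}\lambda\ge f(y^*)+\frac G2+\frac{\|g^*\|^2}{2\lambda}-3\mathcal E.$$

Therefore

$$f(\bar x)\le\ell(y)-G/2+6\mathcal E. \tag{16}$$

It remains to bound $\mathcal E$ by the observable quantities $G$ and $\Gamma$. First, $\|g^*\|^2/\lambda\le2G+8\mathcal E$. Next, let $x^t$ be the iterates of the reshuffled pass. Lemma A.1 and (14) give

$$\begin{aligned}V&\le2\sum_{t<n}\Big(\|\nabla f_{i_t}(y^*)-\nabla f_{i_t}(x^t)\|^2+\|\nabla f_{i_t}(w)-\nabla f_{i_t}(x^t)\|^2\Big)\\&\le4nL_{\max}(\mathcal E+\Gamma).\end{aligned}$$

Inserting both bounds in the definition of $\mathcal E$, we find

$$\mathcal E=\frac{\|g^*\|^2}{100\lambda}+\frac{3200\,\alpha kV}n\le0.02\,G+0.08\,\mathcal E+0.128\,\eta\,(\mathcal E+\Gamma).$$

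So $0.792\,\mathcal E\le0.02\,G+0.128\,\eta\Gamma$, which implies $6\mathcal E\le G/4+\eta\Gamma$. Together with (16), this is (15). ∎

### B.5 Proof of Corollary 4.1

The first claim follows from Theorem 4.1. If fewer than $N(k)\le S$ of the $2S$ epochs are accepted, then some set of $S$ epochs is entirely rejected. By Lemma 4.2 and a union bound, this has probability at most

$$\binom{2S}S(5e^{-k})^S\le(20e^{-k})^S\le e^{-kS/2},$$

because $e^{k/2}\ge e^3>20$. ∎

### B.6 Proof of Theorem 5.1

Any returned point is an $\epsilon$-solution by Corollary 4.1. A stage with $k=\infty$ accepts every epoch, so the algorithm terminates.

Fix $\delta$, and let $P=P(\epsilon,\delta)$ and $k=\lceil6(1+D/P)\rceil$, with $k=\infty$ if $\delta=0$. Then $k\le7(1+D/P)$. Put $a=4\cdot10^4$, so that $a\ge3\sqrt{7c_0}$. By (10), $r(1+D/P)\le a\,r(c_0k)/3$, and then

$$\big(1+r(c_0k)/3\big)^{2aP}\ge\big(1+r(1+D/P)\big)^{2P}\ge\epsilon^{-2}\ge3/\epsilon.$$

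Hence $N(k)\le2aP$.

Consider the first stage with $S\ge2aP$. It has $S<4aP$ and level at least $k$. If it is reached, it fails to return with probability at most $e^{-kS/2}\le e^{-D}=\delta$. A stage with budget $S'$ costs at most $12nS'$ calls. So all stages up to this one cost at most $24nS\le96anP\le4\cdot10^6\,nP$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Proposition 6.1

By translation we take $x_0=0$. Fix an integer $T<nm/16$. We construct a dimension $d$ and a distribution over instances on which every algorithm with at most $T$ calls fails with probability greater than $\delta$. For each algorithm, some fixed instance then has the same property.

**Step 1: the chain.** Set

$$\nu=\frac{3\mu}2,\qquad\beta=\frac1{16}\min\Big\{L,\frac{kL_{\max}}n\Big\},\qquad M=\frac{n\beta}k\le\frac{L_{\max}}{16}.$$

Let $q\in(0,1)$ solve $\nu q=\beta(1-q)^2$. Then $q^{-1/2}-q^{1/2}=\sqrt{\nu/\beta}=\sqrt{24}\,r(k)$, so

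$$q^{-1/2}\le1+5r(k)\le(1+r(k))^5.$$

The hypothesis on $\epsilon$ therefore gives $\epsilon\le\frac12q^{2(m-1)}$.

Take $J>m$, $\tau\ge0$ and orthonormal vectors $u_1,\dots,u_J\in\mathbb R^d$. Write $s_j=\langle u_j,x\rangle$ and $\chi(s)=\frac12\max\{|s|-\tau,0\}^2$. Define the *links*

$$\psi_1=-(1-q)s_1,\qquad\psi_j=\chi(s_{j-1}-s_j)\ \ (2\le j\le J),\qquad\psi_{J+1}=(1-q)\chi(s_J),$$

and the function

$$f^\circ(x)=\frac\nu2\|x\|^2+\beta\sum_{j=1}^{J+1}\psi_j(x).$$

For $\tau=0$, this function is quadratic. The equation for $q$ shows that its gradient vanishes at $\sum_jq^ju_j$, and thus $f^\circ(0)-\min f^\circ=\beta q(1-q)/2$. If $s_m=\dots=s_J=0$, strong convexity gives

$$\frac{f^\circ(x)-\min f^\circ}{f^\circ(0)-\min f^\circ}\ge\frac{\nu\sum_{j=m}^Jq^{2j}}{\beta q(1-q)}=q^{2(m-1)}\,\frac{1-q^{2(J-m+1)}}{1+q}.$$

Fix $J$ so large that the last fraction exceeds $1/2$.

For $\tau>0$, the minimizer lies in the span of the $u_j$, with coordinates $s_j^\tau$ that do not depend on $d$ or on the frame. As $\tau\to0$, these coordinates and the minimum value converge to those for $\tau=0$, by locally uniform convergence and strong convexity. If $|s_j|<\tau/2$ for all $j\ge m$, the gap at $x$ is at least $\frac\nu2\sum_{j\ge m}\max\{|s_j^\tau|-\tau,0\}^2$. We can thus fix $\tau>0$, independently of $d$, such that

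$$|s_j|<\tau/2\ \text{ for all }j\ge m\quad\Longrightarrow\quad x\text{ is not an }\epsilon\text{-solution of }f^\circ. \tag{17}$$

**Step 2: the components.** Fix two disjoint subsets of $[n]$ of size $h$. Independently for each $j\le J+1$, draw a uniform $k$-element set $S_j$, from the first subset if $j$ is odd and from the second if $j$ is even. Independently of these sets, draw a uniform orthonormal frame $(u_j)$. Let

$$\varphi_i(x)=\frac\mu4\|x\|^2+M\sum_{j:\,i\in S_j}\psi_j(x).$$

Then $f^\circ=\frac\mu2\|\cdot\|^2+\frac1n\sum_i\varphi_i$.

We modify these functions far from the origin, so that queries of very large norm reveal nothing extra. Choose $R_0$, independent of $d$ and the frame, such that $f^\circ(x)>f^\circ(0)$ whenever $\|x\|\ge R_0$. Put $G=M+(\mu/2+2M)R_0$, and define

$$f_i(x)=\frac\mu2\|x\|^2+\tilde\varphi_i(x),\qquad\tilde\varphi_i(x)=\min_y\big\{\varphi_i(y)+G\|x-y\|\big\}. \tag{18}$$

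We check Assumption 3.1. Each $\tilde\varphi_i$ is convex, so each $f_i$ is $\mu$-strongly convex. Let $a_1=0$, $a_j=u_{j-1}-u_j$ for $2\le j\le J$, and $a_{J+1}=u_J$. Set

$$Q_i=\frac\mu2I+M\sum_{j:\,i\in S_j}a_ja_j^\top.$$

Then $\varphi_i(x)-\frac12x^\top Q_ix$ is concave. So is

$$\tilde\varphi_i(x)-\tfrac12x^\top Q_ix=\inf_z\big\{\varphi_i(x-z)-\tfrac12x^\top Q_ix+G\|z\|\big\},$$

as an infimum of concave functions. Vectors $a_j$ whose indices have the same parity are orthogonal, and $\|a_j\|^2\le2$. Hence $Q_i\preceq(\mu/2+2M)I$ and $\frac1n\sum_iQ_i\preceq(\mu/2+4\beta)I$. By Lemma A.1, $f_i$ is smooth with constant $3\mu/2+2M\le L_{\max}$, and $f$ is smooth with constant $3\mu/2+4\beta\le L$.

The minimizer $y$ in (18) is unique and is characterized by

$$\nabla\varphi_i(y)\in G\,\partial\|\cdot\|(x-y). \tag{19}$$

It satisfies $\nabla\tilde\varphi_i(x)=\nabla\varphi_i(y)$. Since $\|\nabla\varphi_i(0)\|\le M$, we have $\|\nabla\varphi_i(x)\|\le G$ on the ball $\|x\|\le R_0$. On that ball, therefore, $y=x$ and $f=f^\circ$. By convexity, $f>f(0)$ outside the ball. So every $\epsilon$-solution of $f$ lies in the ball and is an $\epsilon$-solution of $f^\circ$.

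**Step 3: a simulated oracle.** Let $f_i^{[j]}$ be defined by (18) after deleting from $\varphi_i$ all links of index greater than $j$. It depends only on $u_1,\dots,u_j$ and $S_1,\dots,S_j$. By (19) and $(\mu/2)$-strong convexity, its inner minimizer always has norm at most $2(G+M)/\mu$. Let $R$ be the larger of this number and $R_0$.

The simulated oracle keeps a counter $j$, initially $0$. On a query $(i,x)$, it first increases $j$ by one if $i\in S_{j+1}$. It then answers according to $f_i^{[j]}$, using the updated counter. The simulation stops when $j=m$. After the algorithm has produced its output, we append queries that cycle through $[n]$, so the counter eventually reaches $m$.

Let $W_j$ be the number of queries taken to move the counter from $j-1$ to $j$. Condition on the seed, the frame and $S_1,\dots,S_{j-1}$. This determines $W_1,\dots,W_{j-1}$. It also determines the sequence of indices queried afterwards for as long as $S_j$ is missed. Since $k-1\le h/2$, the first $\lfloor h/4\rfloor$ of these indices all miss $S_j$ with probability at least

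$$\prod_{l=0}^{k-1}\Big(1-\frac{\lfloor h/4\rfloor}{h-l}\Big)\ge2^{-k}.$$

In that case $W_j\ge\lfloor h/4\rfloor+1\ge n/8$. Consequently, the event

$$\Omega:=\{W_1+\dots+W_m\ge nm/16\}$$

has probability at least $2^{-km}$. If $k=1$, the number of $j$ with $W_j\ge n/8$ stochastically dominates a $\mathrm{Binomial}(m,1/2)$ variable, so $\mathbb P[\Omega]\ge1/2$. Under either hypothesis of the proposition, $\mathbb P[\Omega]$ exceeds $\delta$ by a margin that depends on neither $d$ nor the algorithm. On $\Omega$, the counter is below $m$ when the algorithm produces its output.

**Step 4: the simulation is faithful.** To each of the algorithm's queries, associate the inner minimizer $y$ of the function $f_i^{[j]}$ that answers it. To the output $\hat x$, associate $y=\hat x\,\mathbb 1(\|\hat x\|\le R_0)$. Call such a point *bad* if $|\langle u_l,y\rangle|\ge\tau/2$ for some $l$ greater than the current counter.

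For a given query, or for the output, the event that the counter equals $j$ is determined by the seed, the sets and $u_1,\dots,u_j$. On that event, so is $y$. Given these variables, each $u_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension $d-j$. Hence the conditional expectation of $\langle u_l,y\rangle^2$ is at most $R^2/(d-J)$. By Markov's inequality and a union bound, some point is bad with probability at most

$$\frac{4(T+1)JR^2}{\tau^2(d-J)}.$$

Choose $d$ so large that this is smaller than the margin of Step 3.

Suppose that $\Omega$ occurs and no point is bad. Consider a query $(i,x)$ answered with counter $j$. Component $i$ does not hold link $j+1$: either it has just missed $S_{j+1}$, or it belongs to $S_j$, which is disjoint from $S_{j+1}$. Links of index at least $j+2$ involve only $u_{j+1},\dots,u_J$, so they vanish in a neighbourhood of $y$. Thus $y$ also satisfies (19) for the full $\varphi_i$, and the true value and gradient equal the simulated ones.

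By induction, the true and simulated runs coincide. Their output either lies outside the ball of radius $R_0$ or satisfies the premise of (17). In both cases it is not an $\epsilon$-solution. This happens with probability greater than $\delta$. ∎

### C.2 Proof of Theorem 6.1

**Upper bound.** Stop Algorithm 3 after the number of calls given in Theorem 5.1.

**Lower bound.** Let $P=P(\epsilon,\delta)$. If $P=1$, apply Proposition 6.1 with $m=k=1$.

Otherwise, let $Q=P-1$ and $\rho=r(1+D/Q)$. By minimality of $P$, we have $(1+\rho)^Q<1/\epsilon$. Choose

$$m=1+\lfloor Q/120\rfloor,\qquad k=\max\big\{1,\ \min\{\lfloor D/Q\rfloor,\lceil h/2\rceil\}\big\}.$$

Then $P/120\le m\le Q$. We have $\max\{1,\lfloor a\rfloor\}\ge(1+a)/3$ for $a\ge0$, and $h\ge n/3$. Hence $6k\ge\min\{1+D/Q,\,n\}$, and (10) gives $r(k)\le\sqrt6\,r(6k)\le3\rho$. Therefore

$$(1+r(k))^{20(m-1)}\le(1+\rho)^{60(m-1)}\le(1+\rho)^{Q/2}<\epsilon^{-1/2}\le\frac1{2\epsilon}.$$

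If $k=1$, we use $\delta\le1/4<1/2$. If $k\ge2$, then $km\le D$, so $2^{-km}>e^{-D}=\delta$. In both cases Proposition 6.1 gives $C(\epsilon,\delta)\ge nm/16\ge nP/1920$.

**Closed form.** The following computation is valid for every $D\in(0,\infty]$. For real $t>0$, define

$$\Phi(t)=t\log\big(1+r(1+D/t)\big),$$

so that $P(\epsilon,\delta)$ is the ceiling of the root of $\Phi(t)=A$. Define also $\Phi_j(t)=t\log(1+r_j)$, where

$$r_0=\sqrt{\mu/L},\qquad r_1=\sqrt{n/\kappa},\qquad r_2=\sqrt{nt/(\kappa D)}.$$

By (7) and (10), $\Phi$ is within a factor $\sqrt2$ of $\max\{\Phi_0,\min\{\Phi_1,\Phi_2\}\}$. Each of these functions, divided by $t$, is nondecreasing. So changing one of them by a bounded factor moves its root by at most that factor. If $t_j$ solves $\Phi_j(t_j)=A$, with $t_2=\infty$ when $D=\infty$, we obtain

$$P(\epsilon,\delta)\asymp1+\min\{t_0,\ t_1+t_2\}.$$

Here $t_0\asymp\sqrt{L/\mu}\,A\ge1$ and $t_1=A/\log(1+\sqrt{n/\kappa})$.

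To find $t_2$, let $b=(nA/(\kappa D))^{1/3}$ and evaluate $\Phi_2$ at $t=A/\log(1+b)$. There $r_2^2=b^3/\log(1+b)$. Since

$$\frac b{1+b}\le\log(1+b)\le b, \tag{20}$$

we get $1+b\le1+r_2\le(1+b)^{3/2}$, and hence $A\le\Phi_2(t)\le3A/2$. So $t_2\asymp A/\log(1+b)$, which proves (2).

If $\kappa\ge n$, then $t_1\asymp\sqrt{\kappa/n}\,A\ge A\ge1$. By (20), $A/\log(1+b)$ lies between $A/b$ and $A+A/b$, and $A/b=(\kappa A^2D/n)^{1/3}$. This proves (3). Finally, (4) follows from Theorem 5.1 by choosing $D$ so that $(n^2\kappa A^2D)^{1/3}$ is a sufficiently small constant multiple of $t$. ∎

### C.3 Proof of Proposition 6.2

Write $x=(x_{(1)},x_{(2)})$. Let $f_1(x)=\frac\mu2\|x\|^2+\frac{n\mu}2x_{(2)}^2$, and let $f_i(x)=\frac\mu2\|x\|^2$ for $i\ge2$. Then $f(x)=\frac\mu2(x_{(1)}^2+2x_{(2)}^2)$, and Assumption 3.1 holds because $(n+1)\mu\le L_{\max}$ and $2\mu\le L$. Take $x_0=(2,1)$, so that $f(x_0)=3\mu$ and $\nabla f(x_0)=2\mu(1,1)$.

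Suppose that during $K$ iterations the reference point is never refreshed and no mini-batch contains index $1$. This event has probability

$$\big((1-p)(1-b/n)\big)^K\ge e^{-2K(p+b/n)}.$$

On it, the gradient estimate at any iterate $x$ equals $\mu(x-x_0)+\nabla f(x_0)$. All iterates thus stay on the line $x_0+\mathbb R(1,1)$. The minimum of $f$ on this line is $\mu/3=f(x_0)/9$, so none of them is an $\epsilon$-solution.

Success with probability $1-\delta$ therefore requires $2K(p+b/n)\ge D$. This gives $K(2b+pn)\ge nD/2$. ∎
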